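# Learning Globally Optimal Recommendations at the Best Tractable Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A recommendation system (RS) suggests websites until the user accepts one. It earns a site-dependent reward and pays $l^\kappa$ for a session of $l$ trials. Meshram, Manjunath and Karamchandani gave a stochastic gradient scheme for this model that converges to a stationary point of the expected payoff. Such a point can be far from optimal. We give a scheme that uses no additional feedback, does the same order of work per session, and converges almost surely to a global maximizer.**

**With $M$ websites whose rewards differ by at most $\Delta$, the optimality gap after $s$ sessions is $O(\Delta^{1+1/\kappa}\log M/\log s)$, plus a term that decays polynomially in $s$. The first term does not depend on the number of topics or on how rarely they are covered. For $\Delta$ above a constant, we show under the Gap Exponential Time Hypothesis that no efficient learner can improve it by more than a constant factor. The scheme also tracks the global optimum when recommendations change the user's interests.**

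## I. Introduction

An RS that is paid by the sites it recommends has two competing aims. It wants to find something relevant quickly, and it wants the accepted site to pay well. The first aim alone leads to a convex problem. The second destroys convexity, and an RS that learns by local improvement may then settle on a poor strategy.

We start from the model of Meshram, Manjunath and Karamchandani [1]. The RS knows the rewards and how often each site covers each topic. It does not know the user's interest profile, but it sees the topic at the end of each session. The main result there, [1, Theorem 1], states that a projected stochastic gradient algorithm converges almost surely to a stationary point when the profile is fixed. It gives no rate and no bound on the payoff at that point.

We strengthen this result in three ways. Let $\Delta$ bound the differences between rewards, and put $\Lambda=\Delta^{1+1/\kappa}$.

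1. *Global convergence, with a rate.* Our algorithm uses $O(M\log M)$ operations per session and converges almost surely to a single global maximizer. It is $\eta$-optimal after $M^{O(\Lambda/\eta)}$ sessions, plus a number that is polynomial in all the parameters (Theorem 1).
2. *A matching lower bound.* Under Gap-ETH, the exponent $\Lambda/\eta$ is optimal up to a constant factor. This holds for all $\Delta$ above a constant and all $\eta$ below a constant multiple of $\Delta$ (Theorem 2).
3. *Users who are influenced.* The algorithm tracks the global optimum of a slowly changing profile, without knowing the influence model (Theorem 3).

The main idea is that the curvature of the search cost can offset most of the nonconcavity of the revenue. What remains is controlled by a sample of a few websites. As a result, the payoff is uniformly close to a maximum of polynomially many concave functions.

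Section II sets up the model and proves this approximation. Section III contains the algorithm and the lower bound, and Section IV treats changing interests. The longer proofs are in the Appendix.

### A. Literature Survey

The model without rewards goes back to Ioannidis and Massoulié [2]. General theory for stochastic gradient methods gives convergence to a single point under Łojasiewicz-type inequalities [3]–[5], but the limit is only known to be stationary. Annealed recursions [6] reach global optima asymptotically, with no polynomial bound in the dimension. Nonconvex online learning attains optimal regret when it is given a global optimization oracle [7]. Work on bandits with hidden user types [8] also assumes a planning oracle. We assume no oracle.

With a known profile, the revenue is a sum of $N$ ratios, one for each topic. Such problems are hard in general [9]. Approximation schemes for them, and for the related assortment problems under mixed logit models, take time exponential in $N$ [10], [11].

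The closest technique is Maurey's sampling argument [12]. It gives approximation schemes for polynomials on the simplex [13], for bilinear programs [14], and for mixture selection [15]. In particular, Barman [14] enumerates sparse vectors and solves a convex program for each, and we follow that pattern.

Applied directly to our payoff, sampling gives an exponent that grows with $1/\delta$, where $\delta$ is the smallest acceptance probability. This is no better than exhaustive search, because $\delta\le 1/M$ as soon as some topic is covered by only one site. Lemma 2 removes $\delta$ from the exponent. Its proof completes a square in a ratio, a device familiar from fractional programming [16].

Our lower bound groups variables into blocks, as is usual in exponential-time hardness proofs; see, e.g., [17]. We know of no earlier polynomial-time guarantee of fixed additive accuracy for this model, and of no earlier lower bound on the exponent.

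## II. The Model and the Static Problem

There are $M\ge2$ websites and $N$ topics. In each session the user draws a topic $n$ from the profile $\theta$. The RS draws websites independently from its strategy
$$x\in\mathcal D_\epsilon=\Big\{x:\ \sum_m x_m=1,\ x_m\ge\epsilon\Big\}$$
until one is accepted. A showing of site $m$ is accepted with probability $p_{m,n}$, and the RS then receives $r_m$. A session of $l$ trials costs $l^\kappa$, where $\kappa\ge1$.

Let $r_{\max}=\max_m r_m$, and let $\Delta>0$ satisfy $r_{\max}-r_m\le\Delta$ for all $m$. For a probability vector $x$, define
$$\rho_n(x)=\sum_m x_mp_{m,n},\qquad h_n(x)=\sum_m (r_{\max}-r_m)x_mp_{m,n}.$$
As in [1], we assume $\rho_n\ge\delta>0$ on $\mathcal D_\epsilon$. With $\varphi(\rho)=\sum_{l\ge1}l^\kappa\rho(1-\rho)^{l-1}$, the expected payoff on topic $n$ is
$$f_n(x)=r_{\max}-\frac{h_n(x)}{\rho_n(x)}-\varphi(\rho_n(x)).$$
The static problem is
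$$F^*(\theta)=\max_{x\in\mathcal D_\epsilon}F(x,\theta),\qquad F(x,\theta)=\sum_n\theta_nf_n(x).\tag{P1}$$
We drop $\theta$ from the notation when it is fixed. Put
$$\tau=\Delta^{1/\kappa},\qquad \Lambda=\Delta\tau .$$
Thus $\tau$ is the session length whose cost equals the spread of the rewards. Logarithms are natural. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

*Lemma 1:* There is a constant $C_\kappa$ such that, for $0<\rho\le1$ and $0\le j\le3$,
$$\varphi(\rho)\ge\rho^{-\kappa},\qquad \varphi''(\rho)\ge\frac{2}{\rho^3}\Big(\frac2\rho\Big)^{\kappa-1},\qquad |\varphi^{(j)}(\rho)|\le C_\kappa\rho^{-\kappa-j}.$$

*Proof:* See Appendix A. ■

Let $\mathcal Z_k$ be the set of probability vectors on the websites whose entries are multiples of $1/k$. We call them *anchors*. There are $\binom{M+k-1}{k}\le M^k$ of them.

An anchor can be a very bad strategy, since it may leave topics uncovered. We use it only as the center of a penalty:
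$$e_n(x,z)=\frac{\tau}{4\Delta}\,\frac{(h_n(x)-h_n(z))^2}{\rho_n(x)}+\frac{7\Lambda}{4}\,\frac{(\rho_n(x)-\rho_n(z))^2}{\rho_n(x)+4/\tau}.\tag{1}$$
Define $g_n(x,z)=f_n(x)-e_n(x,z)$, so that $g_n\le f_n$.

*Lemma 2:*

1. For every $n$ and every anchor $z$, the function $g_n(\cdot,z)$ is concave on $\mathcal D_\epsilon$.
2. For every $k\ge1$, every $\theta$ and every $x\in\mathcal D_\epsilon$, some $z\in\mathcal Z_k$ satisfies
$$\sum_n\theta_ne_n(x,z)\le\eta_k:=\frac{2\Lambda}{k}\min\Big\{1,\frac{M^2}{\delta k}\Big\}.$$

*Proof:* 1) Write $h,\rho$ for the values of $h_n,\rho_n$ at $x$, and $\hat h,\hat\rho\ge0$ for their values at $z$. Let $\mu=\Delta/\tau=\tau^{\kappa-1}$, so that $\Lambda=\mu\tau^2$. Completing the square gives
$$r_{\max}-g_n(x,z)=\frac{(h-\hat h+2\mu)^2}{4\mu\rho}+\frac{\hat h}{\rho}+J(\rho),$$
where
$$J(\rho)=\varphi(\rho)-\frac\mu\rho+\frac{7\Lambda}{4}\,\frac{(\rho-\hat\rho)^2}{\rho+4/\tau}.$$
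The first two terms are jointly convex in $(h,\rho)$, and $h,\rho$ are linear in $x$. It remains to show that
$$J''(\rho)=\varphi''(\rho)-\frac{2\mu}{\rho^3}+\frac{7\Lambda}{2}\,\frac{(\hat\rho+4/\tau)^2}{(\rho+4/\tau)^3}\ge0.$$
If $\rho\le2/\tau$, Lemma 1 gives $\varphi''(\rho)\ge2\mu/\rho^3$. If $\rho>2/\tau$, then $\rho+4/\tau\le3\rho$, so the last term is at least $56\mu/(27\rho^3)\ge 2\mu/\rho^3$.

2) Let $z$ be the empirical distribution of $k$ independent draws from $x$. Then $h_n(z)$ and $\rho_n(z)$ have means $h_n(x)$ and $\rho_n(x)$. Since $p_{m,n}^2\le p_{m,n}$, their variances are at most $\Delta^2\rho_n(x)/k$ and $\rho_n(x)/k$. The factor $\rho_n(x)$ cancels against the denominators in (1), so
$$E[e_n(x,z)]\le\frac{\Lambda}{4k}+\frac{7\Lambda}{4k}=\frac{2\Lambda}{k}.$$
Averaging over $n$ shows that some $z$ attains the first bound.

For the second bound, round $x$ to an anchor with $\|x-z\|_1\le M/k$. Then (1) gives $e_n(x,z)\le2\Lambda M^2/(\delta k^2)$. ■

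Thus $F$ lies within $2\Lambda/k$ of a maximum of at most $M^k$ concave functions. This holds for all $N$, $\theta$, $\epsilon$ and $P=[p_{m,n}]$.

### A. An Example

This example shows that a global guarantee requires changing the algorithm of [1]. Take $M=N=2$, $\kappa=1$, $\epsilon=0.01$, $\theta=[1/2,1/2]$, $r=[66,26]$ and
$$P=\begin{bmatrix}0.01&0.1\\0.02&1\end{bmatrix}.$$
At $x=[u,1-u]$,
$$F=26+\frac12\Big[\frac{40u-100}{2-u}+\frac{4u-1}{1-0.9u}\Big],\qquad \frac{dF}{du}=\frac12\Big[\frac{3.1}{(1-0.9u)^2}-\frac{20}{(2-u)^2}\Big].$$
The derivative is negative on $[0.01,0.4]$, and $F<0.5$ there. In contrast, $F>9.6$ at $u=0.99$.

The algorithm of [1] takes projected steps of size $a(s)$ along an unbiased gradient estimate with bounded second moment. So, while $u(s)\le0.4$,
$$E\big[(u(s+1)-\epsilon)^2\mid\text{past}\big]\le(u(s)-\epsilon)^2+Ca(s)^2 .$$
Suppose $u(1)\le0.1$. By optional stopping, the probability of ever exceeding $0.4$ is at most $(0.09^2+C\sum_s a(s)^2)/0.39^2$. Hence, if $\sum_s a(s)^2$ is small, the expected payoff of that algorithm stays below $0.5$ forever with probability at least $0.9$.

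## III. A Globally Convergent Learning Algorithm

Now $P$ and $r$ are known, $\theta$ is unknown, and the RS observes the topic $n(s)$ of session $s$. This information is also available in [1].

Given the past, the law of $n(s)$ does not depend on the strategy used in session $s$. The RS can therefore train and test candidate strategies while serving the user with a different one. It trains one candidate per anchor, and by Lemma 2 each training problem is concave.

Let $B=(C_\kappa+4+8\Lambda)\delta^{-\kappa-1}$. On $\mathcal D_\epsilon$, the partial derivatives of $h_n/\rho_n$, $\varphi(\rho_n)$ and $e_n$ are bounded in absolute value by $\Delta/\delta$, $C_\kappa\delta^{-\kappa-1}$ and $6\Lambda/\delta^2$, respectively. Also $e_n\le 2\Lambda/\delta$ and $\Delta\le1+\Lambda$. Hence
$$r_{\max}-B\le g_n\le f_n\le r_{\max},\qquad \|\nabla_xg_n\|_\infty+\Lambda+3\le B.\tag{2}$$

At the outset the RS draws $U$ uniformly from $[0,1]^M$. This vector breaks ties between maximizers.

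Sessions are grouped into consecutive epochs. An epoch that starts at session $t$ has $2L^2$ sessions, where $L=\lceil t^{1/4}\rceil$. Each epoch selects a *winner*, which is used as $x(s)$ throughout the next epoch. The first epoch uses the uniform strategy. If $L<M$, the winner is also the uniform strategy.

Otherwise, let $k$ be the largest integer with $|\mathcal Z_k|\le L$, and set
$$\lambda=\frac\Lambda k+\frac{\log t}{\sqrt L}\le\Lambda+3,\qquad a=\frac1{B\sqrt{ML}}.$$
Go through the anchors $z\in\mathcal Z_k$ in lexicographic order, and spend $2L$ sessions on each.

1. *Train.* Start with $y_1$ uniform. If $n_1,\dots,n_L$ are the topics of the next $L$ sessions, compute
$$y_{i+1}=\Pi_{\mathcal D_\epsilon}\big[y_i+a\big(\nabla_xg_{n_i}(y_i,z)+\lambda U\big)\big],\tag{3}$$
where $\Pi_{\mathcal D_\epsilon}$ is the Euclidean projection. The candidate is $\bar y=L^{-1}\sum_{i\le L}y_i$.
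2. *Test.* The score of $\bar y$ is the average of $f_{n(s)}(\bar y)+\lambda U\cdot\bar y$ over the following $L$ sessions.

The winner is the candidate with the highest score. Any remaining sessions of the epoch are not used for learning.

Beyond $P$ and $r$, the RS stores $O(M)$ numbers. It performs at most one projection per session, so the work per session is $O(M\log M)$, as in [1]. Here an evaluation of $\varphi$ or $\varphi'$ counts as one operation.

With Section IV in mind, we state the next lemma for a changing profile. Given the past and $U$, the topic $n(s)$ has law $\theta(s)$.

*Lemma 3:* Consider an epoch that starts at $t$ and has $L\ge M$. Let $v$ be the maximum of $\|\theta(s)-\theta(t)\|_1$ over its sessions. With probability at least $1-t^{-2}$, its winner $\hat x$ satisfies
$$F(\hat x,\theta(t))+\lambda U\cdot\hat x\ \ge\ \max_{x\in\mathcal D_\epsilon}\big[F(x,\theta(t))+\lambda U\cdot x\big]-\eta_k-CB\Big(\sqrt{\frac{M\log t}{L}}+v\Big).\tag{4}$$

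*Proof:* See Appendix B. ■

*Theorem 1:* Let the profile $\theta$ be fixed.

1. Almost surely, $x(s)$ converges to a point $x^*$ with $F(x^*)=F^*$.
2. For every $s\ge2$, with probability at least $1-Cs^{-2}$,
$$F^*-F(x(s))\le C\Delta^{1+1/\kappa}\,\frac{\log M}{\log s}+CB\,\frac{\sqrt M\log s}{s^{1/8}}.\tag{5}$$

*Proof:* We begin with 2). Let $t$ be the start of the epoch preceding the one that contains $s$. An epoch starting at $t'$ has at most $8\sqrt{t'}$ sessions, so
$$s-16\sqrt s\le t\le s\le81t.\tag{6}$$

If there is no preceding epoch, or if it has $L<M$, then $s\le81M^4$. In that case the last term of (5) is at least $B$ for suitable $C$, and (5) follows from (2).

Otherwise $t\ge2$, and
$$k\ge\Big\lfloor\frac{\log L}{\log M}\Big\rfloor\ge c\,\frac{\log s}{\log M}.$$
Since $0\le U\cdot x\le1$, inequality (4) with $v=0$ gives
$$F^*-F(x(s))\le\lambda+\frac{2\Lambda}{k}+CB\sqrt{\frac{M\log t}{L}}.$$
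Substituting $\lambda$ and using (6) proves (5).

For 1), let $X^*$ be the compact set of global maximizers. The function $u\mapsto\max_{x\in X^*}u\cdot x$ is convex, so it is almost surely differentiable at $U$. Every maximizer of $U\cdot x$ over $X^*$ is a subgradient there. Hence this maximizer is almost surely unique; call it $x^*$.

By the Borel–Cantelli lemma, almost surely (4) holds in all late epochs. As $t\to\infty$, we have $k\to\infty$ and $\lambda\to0$. Both $\eta_k=O(k^{-2})$ and $\sqrt{\log t/L}$ are $o(\lambda)$. Therefore
$$F(\hat x)+\lambda U\cdot\hat x\ge F^*+\lambda U\cdot x^*-o(\lambda).$$
This gives $F(\hat x)\to F^*$. Since $F(\hat x)\le F^*$, it also gives $U\cdot\hat x\ge U\cdot x^*-o(1)$. So every limit point of the winners lies in $X^*$ and maximizes $U\cdot x$ there, and it must equal $x^*$. ■

*Remark 1:* The right side of (5) is at most $\eta$ once
$$s\ge M^{C\Lambda/\eta}+(CMB/\eta)^{10}.\tag{7}$$
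For fixed $\kappa$, $\Delta$ and $\eta$, both the number of sessions and the total work are polynomial in $M$ and $1/\delta$. Neither depends on $N$.

### A. Optimality of the Rate

The first term in (5) decays slowly. We now show that there is a computational reason for this, under the following hypothesis.

**(H)** There are constants $d\in\mathbb N$ and $\gamma,c_0>0$ such that no randomized $O(2^{c_0n})$-time algorithm finds, with probability at least $2/3$, a cut within $\gamma n$ edges of the maximum in every $n$-vertex graph of degree at most $d$.

The randomized Gap Exponential Time Hypothesis [18], [19] concerns 3-CNF formulas with a linear number of clauses. It says that exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. It implies (H) through the standard linear-size gap-preserving reductions to bounded-degree Max-Cut [20].

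*Theorem 2:* Assume (H). For every $\kappa\ge1$ there are $c,\Delta_0>0$ such that the following holds for all $\Delta\ge\Delta_0$ and $0<\eta\le c\Delta$. No randomized algorithm with running time
$$O\big(M^{c\,\Delta^{1+1/\kappa}/\eta}\big)$$
finds an $\eta$-optimal solution of (P1), with probability at least $2/3$, on all instances with rewards in $\{0,\Delta\}$. This holds even when $\theta$ is given, $N\le M$, $\epsilon=M^{-3}$ and $\delta\ge M^{-4}$.

*Proof:* See Appendix C. ■

*Remark 2:* The exponents in (7) and Theorem 2 agree up to a factor that depends only on $\kappa$.

To restate this as a rate, consider any learner whose work per session is polynomial in the size of the instance. When $\theta$ is given, its sessions can be simulated, and each has expected length at most $M^4$. For small enough fixed $\eta$, simulating $s=\lceil M^{c\Lambda/(2\eta)}\rceil$ sessions fits within the time bound of Theorem 2, with probability tending to one as $M\to\infty$.

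So there are instances with arbitrarily large $M$ on which, with probability at least $1/4$, the learner's gap at session $s$ exceeds
$$\eta\ge\frac c2\,\Lambda\,\frac{\log M}{\log s}.$$
For small $\eta$, the second term of (5) tends to zero on these instances.

## IV. Users Whose Interests Are Influenced

In [1, Section IV] the profile evolves as
$$\theta(s+1)=(1-b(s))\theta(s)+b(s)w(s),\tag{8}$$
where $\sum_s b(s)^2<\infty$ and the probability vector $w(s)$ depends on the topics shown in session $s$. Two forms of $w(s)$, called type A and type B, are studied there.

We allow $\theta(s)$ to depend on the past in any way. Its recent movement is measured by
$$v(s)=\sum_{\max\{1,\,s-16\sqrt s\}\le u<s}\|\theta(u+1)-\theta(u)\|_1.$$

*Theorem 3:*

1. For the algorithm of Section III, with probability at least $1-Cs^{-2}$, the gap $F^*(\theta(s))-F(x(s),\theta(s))$ is at most the right side of (5) plus $CBv(s)$. In particular, under (8) with arbitrary $w(s)$ and nonincreasing square-summable $b(s)$,
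$$F^*(\theta(s))-F(x(s),\theta(s))\to0\quad\text{almost surely.}$$
2. For every $k$ and every horizon $S$, there is an algorithm with $O(M^{k+1}\log M)$ operations per session such that, however the profile changes,
$$E\Big[\max_{x\in\mathcal D_\epsilon}\sum_{s\le S}f_{n(s)}(x)-\sum_{s\le S}f_{n(s)}(x(s))\Big]\le\frac{2\Lambda S}{k}+\frac32B\sqrt{MS}+B\sqrt{Sk\log M}.$$

*Proof:* 1) Repeat the proof of (5) with the profile $\theta(t)$. By (6), both the quantity $v$ in Lemma 3 and $\|\theta(s)-\theta(t)\|_1$ are at most $v(s)$. By (2), we have $|F(x,\theta)-F(x,\theta')|\le B\|\theta-\theta'\|_1$. This proves the bound.

A nonincreasing square-summable sequence satisfies $b(s)=o(s^{-1/2})$. Under (8), $\|\theta(u+1)-\theta(u)\|_1\le2b(u)$, so $v(s)\to0$. The Borel–Cantelli lemma gives the limit.

2) Run (3) for all anchors in parallel over all $S$ sessions, with $\lambda=0$ and $a=1/(B\sqrt{MS})$. In each session, choose one of the current iterates at random by exponential weights, with payoffs $f_{n(s)}$. For payoffs in an interval of length $B$, the weighted average payoff trails that of the best anchor by at most $B\sqrt{(S/2)\log|\mathcal Z_k|}$ in total [21, Theorem 2.2].

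Fix the realized topics and any $x$. Lemma 2, applied to the empirical distribution of the topics, gives an anchor $z$ with $\sum_se_{n(s)}(x,z)\le2\Lambda S/k$. By $f_n\ge g_n$ and inequality (9) of Appendix B, the iterates for $z$ earn at least
$$\sum_sf_{n(s)}(x)-\frac{2\Lambda S}{k}-\frac32B\sqrt{MS}.$$
Combining the two bounds and taking expectations proves the claim. ■

## V. Summary and Discussion

In the model of [1], convergence to a stationary point can be replaced by convergence to a global maximizer, with no extra feedback and the same order of work per session. Under Gap-ETH, the work needed for accuracy $\eta$ is $M^{\Theta(\Delta^{1+1/\kappa}/\eta)}$ in the range covered by Theorem 2. The exponent is the session length worth paying for a better reward, $\Delta^{1/\kappa}$, divided by the relative accuracy $\eta/\Delta$.

These are worst-case statements, and we have not tuned the constants for practical use. Theorem 2 leaves small reward spreads open. Theorem 3 compares the RS with the best strategy for the interests the user actually has. It does not cover an RS that deliberately steers those interests.

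## Appendix

### A. Proof of Lemma 1

The first inequality is Jensen's inequality for a geometric variable with mean $1/\rho$.

Put $c'_l=l^\kappa-(l-1)^\kappa$, so that $l^{\kappa-1}\le c'_l\le\kappa l^{\kappa-1}$. Summation by parts gives $\varphi(\rho)=\sum_{l\ge1}c'_l(1-\rho)^{l-1}$. Differentiating,
$$(-1)^j\varphi^{(j)}(\rho)=j!\sum_{l>j}c'_l\binom{l-1}{j}(1-\rho)^{l-1-j}=\frac{j!}{\rho^{j+1}}E[c'_T],$$
where $T$ is a sum of $j+1$ independent geometric variables with parameter $\rho$. Each of these is stochastically at most $(1+X)/\rho$, with $X$ a unit exponential. This gives the upper bounds.

For $j=2$,
$$E\Big[\frac1{T-1}\Big]=\frac{\rho^3}{2}\sum_{l\ge3}(l-2)(1-\rho)^{l-3}=\frac\rho2.$$
Since $u\mapsto u^{1-\kappa}$ is convex, $E[c'_T]\ge E[(T-1)^{\kappa-1}]\ge(2/\rho)^{\kappa-1}$. □

### B. Proof of Lemma 3

We first recall the standard bound for online gradient ascent [22]. Fix an anchor $z$ and $x\in\mathcal D_\epsilon$, and put
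$$D_i(n)=g_n(x,z)-g_n(y_i,z)+\lambda U\cdot(x-y_i).$$
Let $G_i$ be the vector that multiplies $a$ in (3). By (2), $\|G_i\|_2^2\le MB^2$. Concavity and the nonexpansiveness of the projection give
$$D_i(n_i)\le G_i\cdot(x-y_i)\le\frac{\|x-y_i\|_2^2-\|x-y_{i+1}\|_2^2}{2a}+\frac{aMB^2}{2}.$$
Summing and using $\|x-y_1\|_2^2\le2$, we obtain for every topic sequence
$$\sum_{i\le L}D_i(n_i)\le\frac32B\sqrt{ML}.\tag{9}$$

Now condition on $U$ and the past at time $t$. Write $\tilde F(x)=F(x,\theta(t))+\lambda U\cdot x$. Let $x$ maximize $\tilde F$, and let $z$ be the anchor that Lemma 2 gives for $x$ and $\theta(t)$.

Consider the average of the $D_i(n_i)$ for this anchor, together with the scores of all the candidates. These are at most $L+1$ averages of $L$ terms each. Every term has conditional range at most $B$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-t^{-2}$, each average is within $CB\sqrt{\log t/L}$ of the average of its conditional means. Computing those means with $\theta(t)$ instead of the current profile changes them by at most $CBv$.

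Let $\mathcal E=CB(\sqrt{M\log t/L}+v)$. On the event above, every score is within $\mathcal E$ of the value of $\tilde F$ at its candidate. Moreover, by $f_n\ge g_n$, concavity and (9), the candidate $\bar y$ for $z$ satisfies
$$\begin{aligned}\tilde F(\bar y)&\ge\frac1L\sum_{i\le L}\Big[\sum_n\theta_n(t)g_n(y_i,z)+\lambda U\cdot y_i\Big]\\&\ge\sum_n\theta_n(t)g_n(x,z)+\lambda U\cdot x-\mathcal E\\&\ge\tilde F(x)-\eta_k-\mathcal E.\end{aligned}$$
The winner scores at least as much as $\bar y$, so $\tilde F(\hat x)\ge\tilde F(x)-\eta_k-3\mathcal E$. □

### C. Proof of Theorem 2

Let $\Gamma$ be a graph of degree at most $d$. In this appendix, $n$ denotes its number of vertices. We build an instance of (P1) whose $\eta$-optimal strategies yield nearly maximum cuts.

We use constants $A\ge1$ and $\omega,c_2,\nu_0\in(0,1/4]$, which are chosen below in this order. They depend only on $\kappa$ and the constants in (H).

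Put $\Delta_0=2^\kappa A$ and $q=\lfloor(\Delta/A)^{1/\kappa}\rfloor\ge2$, so that
$$Aq^\kappa\le\Delta\le2^\kappa Aq^\kappa.$$
Let $K$ be the largest multiple of $d+1$ not exceeding $c_2q^{\kappa+1}/\eta$, and put $\nu=q/K$. If $\eta/\Delta$ is below a small enough constant, then
$$\nu\le\nu_0,\qquad \eta\le c_2q^\kappa\nu,\qquad K\ge c_3\Lambda/\eta\tag{10}$$
for a constant $c_3>0$. We keep $q$ and $K$ fixed and let $n$ grow.

*1) The websites.* Color the vertices properly with $d+1$ colors. Split each color class into $K/(d+1)$ nearly equal *blocks*. Add isolated vertices so that each of the $K$ blocks has exactly $u=\lceil(d+1)n/K\rceil$ vertices.

Site $0$ has reward $\Delta$. For each block $b$ and each assignment $\sigma\in\{\pm1\}^b$, there is a site $(b,\sigma)$ with reward $0$. Thus $M=1+K2^u$. We set $\epsilon=M^{-3}$.

Each edge joins two different blocks, and each block meets at most $du$ edges. So we can greedily color the edges with $D=2du$ colors, in such a way that each block meets at most one edge of each color.

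We define partitions $\mathcal P_0,\dots,\mathcal P_D$ of the zero-reward sites, each with $K$ parts. The partition $\mathcal P_0$ groups the sites by block. For $i\ge1$, we obtain $\mathcal P_i$ from $\mathcal P_0$ as follows. For each edge $vv'$ of color $i$, with $v\in b$ and $v'\in b'$, replace the parts for $b$ and $b'$ by the two sets
$$\{(b,\sigma):\sigma_v=\pm1\}\cup\{(b',\sigma):\sigma_{v'}=\mp1\}.\tag{11}$$

*2) The topics.* There is a topic $(i,\xi)$ for each $0\le i\le D$ and $\xi\in\{0,1\}^K$. A site in part $j$ of $\mathcal P_i$ covers it with probability $(1/q+\xi_j)/2$. Site $0$ covers it with probability $1/q$ if $i\ge1$, and never if $i=0$. One further topic $\star$ is covered only by site $0$, with probability $1/q$.

The user picks $\star$ with probability $(1-\omega)/2$, the index $i=0$ with probability $(1-\omega)/2$, and each index $i\ge1$ with probability $\omega/D$. Given $i$, the $\xi_j$ are independent Bernoulli variables with mean $1/q$. For large $n$, we have $N=(D+1)2^K+1\le M$ and $\delta\ge\epsilon/(2q)\ge M^{-4}$.

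Write a strategy as $x=(x_0,(1-x_0)y)$, where $y$ is a distribution on the zero-reward sites. Let $w^i=w^i(y)$ be the vector of masses that $y$ gives to the parts of $\mathcal P_i$. For $w\ge0$ with $\sum_jw_j\le1$, let
$$W(w)=\sum_j(q\xi_j-1)w_j\in[-1,q-1].$$
This variable has mean zero. The payoff on topic $(0,\xi)$ is $q^\kappa\psi_0(W(w^0))$, and for $i\ge1$ the payoff on $(i,\xi)$ is $q^\kappa\psi_1(W(w^i))$, where
$$\psi_0(W)=-q^{-\kappa}\varphi\Big(\frac{(1-x_0)(1+W/2)}{q}\Big),$$
$$\psi_1(W)=\frac{q^{-\kappa}\Delta x_0}{1+(1-x_0)W/2}-q^{-\kappa}\varphi\Big(\frac{1+(1-x_0)W/2}{q}\Big).$$
The payoff on $\star$ is $\Delta-\varphi(x_0/q)$. From now on, $x$ is an $\eta$-optimal strategy.

*3) The weight of site $0$.* By Lemma 1, $|\psi_1|\le CA$. We require $\omega$ to be so small that $\omega|\psi_1|\le1$.

Consider the normalized payoff $q^{-\kappa}(F-(1-\omega)\Delta/2)$. It is at least $-C$ at any strategy that gives weight $1/2$ to site $0$. By Lemma 1 and Jensen's inequality, its value at $x$ is at most
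$$1-\tfrac14\big(x_0^{-\kappa}+(1-x_0)^{-\kappa}\big).$$
Since $\eta\le q^\kappa$, it follows that $x_0\in[c_1,1-c_1]$, where $c_1>0$ depends on $\kappa$ but not on $A$.

Now fix $A$ so large that $c_1^2(2Ac_1-C_\kappa)\ge4$. Then
$$\psi_1''(0)=\frac{(1-x_0)^2}{4}\big[2q^{-\kappa}\Delta x_0-q^{-\kappa-2}\varphi''(1/q)\big]\ge1.$$
By Lemma 1, the first three derivatives of $\psi_0$ and $\psi_1$ are bounded by $C$ on $[-1,q-1]$. Also, $\psi_0$ is concave there, and $\psi_0''\le-c$ on $[-1,1]$. In the rest of the proof, implied constants depend only on $\kappa$.

Put $R_i(W)=\psi_i(W)-\psi_i(0)-\psi_i'(0)W$ for $i=0,1$, and put $H(W)=W^2/(2+W)$. For $W\ge-1$,
$$\tfrac13\min\{W^2,|W|\}\le H(W)\le\min\{W^2,|W|\}.$$
The derivative bounds and the concavity of $\psi_0$ therefore give
$$|R_1|\le CH,\qquad -CH\le R_0\le-cH.\tag{12}$$
Since $E[W]=0$, the quantity $q^{-\kappa}F(x)$ equals a function of $x_0$ alone plus $\Phi(w^0,\dots,w^D)$, where
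$$\Phi(w^0,\dots,w^D)=\frac{1-\omega}{2}E[R_0(W(w^0))]+\frac\omega D\sum_{i=1}^DE[R_1(W(w^i))].$$
We write $\Phi(y)$ when the $w^i$ come from $y$.

Let $\sigma^*$ be the sign vector of a maximum cut. Let $y^*$ be the mixture, with weights $1-1/K$ and $1/K$, of the uniform distribution on the $K$ sites $(b,\sigma^*|_b)$ and the uniform distribution on all zero-reward sites. Each block has mass $1/K$ under $y^*$. For large $n$, the strategy $(x_0,(1-x_0)y^*)$ lies in $\mathcal D_\epsilon$. So (10) gives
$$\Phi(y)\ge\Phi(y^*)-c_2\nu.\tag{13}$$

*4) A moment estimate.* Let $\Sigma(w)=\sum_jw_j\min\{qw_j,1\}$. We claim that
$$\Sigma(w)/12\le E[H(W(w))]\le4\Sigma(w).\tag{14}$$

For the upper bound, write $W=W_1+W_2$, where $W_1$ contains the terms with $qw_j\le1$. Then $H(W)\le4W_1^2+2|W_2|$. Further,
$$E[W_1^2]\le\sum_{qw_j\le1}qw_j^2,\qquad E|W_2|\le2\sum_{qw_j>1}w_j,$$
which gives the bound.

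For the lower bound, let $V=\sum_j\min\{qw_j,1\}(\xi_j-1/q)$. The second and third central moments of $\xi_j$ lie in $[0,1/q]$, and the second is at least $1/(2q)$. By independence,
$$E[WV]\ge\Sigma/2,\qquad E[V^2]\le\Sigma,\qquad E[WV^2]\le\Sigma.$$
The Cauchy–Schwarz inequality gives
$$\Sigma^2/4\le E[H(W)]\,E[(2+W)V^2]\le3\Sigma\,E[H(W)],$$
which proves (14).

*5) Reduction to a quadratic form.* For a threshold $\ell\ge0$, call a block *heavy* if $qw^0_b>\ell$. Let $\tilde w^i$ be the restriction of $w^i$ to the parts that meet a heavy block.

Each of the two parts in (11) has mass at most twice that of the larger of its two blocks. That larger block is heavy whenever either block is. Hence $\Sigma(\tilde w^i)\le8\Sigma(\tilde w^0)$. For small enough $\omega$, (12) and (14) now give
$$\Phi(\tilde w^0,\dots,\tilde w^D)\le-c\,\Sigma(\tilde w^0).\tag{15}$$

With $\ell=0$, this reads $\Phi(y)\le-c\Sigma(w^0)$. Since $\Sigma(w^0(y^*))=\nu$, the same estimates give $\Phi(y^*)\ge-C\nu$. So by (13), $\Sigma(w^0)\le C\nu$, and therefore $\Sigma(w^i)\le C\nu$ for all $i$.

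Next take $\ell=\sqrt\nu$. The heavy blocks have total mass at most $\Sigma(w^0)/\sqrt\nu=O(\sqrt\nu)$, and the parts that meet them have at most twice that mass.

For fixed $i$, write $W(w^i)=\tilde W+W'$, where $\tilde W=W(\tilde w^i)$. The two summands are independent and centered. We have $E|\tilde W|=O(\sqrt\nu)$. Every part that contributes to $W'$ has $qw^i_j\le2\sqrt\nu\le1$. Thus
$$E[W'^2]\le\Sigma(w^i)=O(\nu),\qquad E[W'^4]\le3(E[W'^2])^2+4\nu E[W'^2]=O(\nu^2),$$
and so $E|W'|^3=O(\nu^{3/2})$.

Let $(R,\psi)$ be $(R_0,\psi_0)$ if $i=0$, and $(R_1,\psi_1)$ otherwise. Expanding around $\tilde W$ and using the bound on $\psi'''$,
$$\begin{aligned}E[R(\tilde W+W')]&=E[R(\tilde W)]+\tfrac12E[\psi''(\tilde W)]\,E[W'^2]+O(\nu^{3/2})\\&=E[R(\tilde W)]+\tfrac12\psi''(0)E[W'^2]+O(\nu^{3/2}).\end{aligned}$$

Let $y'$ be $y$ with the mass on heavy blocks set to zero, and let $Y=w^0(y')$. Then $E[W'^2]\le(q-1)\|w^i(y')\|_2^2$, with equality for $i=0$. Define
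$$\alpha=\frac\omega2\psi_1''(0)\in[\omega/2,C\omega],\qquad\beta=\frac{1-\omega}{4}|\psi_0''(0)|\in[c,C],$$
$$Q(y')=\frac1D\sum_{i=1}^D\|w^i(y')\|_2^2.$$
By (15), the terms $E[R(\tilde W)]$ make a nonpositive total contribution to $\Phi(y)$. Therefore
$$\Phi(y)\le(q-1)\big[\alpha Q(y')-\beta\|Y\|_2^2\big]+O(\nu^{3/2}).\tag{16}$$
The distribution $y^*$ has no heavy blocks, so for it (16) is an equality up to the error term.

*6) Recovering the cut.* For a vector $\chi$ indexed by the vertices, define the seminorm $|\chi|_\Gamma$ by
$$|\chi|_\Gamma^2=\frac1{2DK}\sum_{vv'\in\Gamma}(\chi_v-\chi_{v'})^2\le\frac1{2uK}\sum_v\chi_v^2.\tag{17}$$
For a sign vector $\sigma$, the value $|\sigma|_\Gamma^2$ is the size of its cut divided by $duK$.

For $v\in b$, put $m_v=\sum_\sigma y'_{b,\sigma}\sigma_v$, and write $m_v=Y_b\bar\sigma_v$ with $\bar\sigma_v\in[-1,1]$. Under $y'$, the two parts in (11) have masses
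$$\tfrac12\big(Y_b+Y_{b'}\pm(m_v-m_{v'})\big).$$
Their squares sum to at most $Y_b^2+Y_{b'}^2+\frac12(m_v-m_{v'})^2$. Hence
$$KQ(y')\le K\|Y\|_2^2+|Km|_\Gamma^2,$$
with equality when all block masses are equal.

Define $\zeta\ge0$ by $\zeta^2=K^{-1}\sum_b(KY_b-1)^2$. Since $\sum_bY_b=1-O(\sqrt\nu)$, we have $K\|Y\|_2^2=1+\zeta^2+O(\sqrt\nu)$. By (17), $|\bar\sigma|_\Gamma\le1$ and $|Km-\bar\sigma|_\Gamma\le\zeta$.

Take $\omega$ so small that $\alpha\le\beta/4$. Then (16) gives
$$\begin{aligned}\frac{K}{q-1}\Phi(y)&\le\alpha-\beta+\alpha|\bar\sigma|_\Gamma^2+2\alpha\zeta-(\beta-2\alpha)\zeta^2+O(\sqrt\nu)\\&\le\alpha-\beta+\alpha|\bar\sigma|_\Gamma^2+2\alpha^2/\beta+O(\sqrt\nu).\end{aligned}$$
For $y^*$ we have $\zeta=0$ and $Km=(1-1/K)\sigma^*$. Since $1/K\le\nu$,
$$\frac{K}{q-1}\Phi(y^*)=\alpha-\beta+\alpha|\sigma^*|_\Gamma^2+O(\sqrt\nu).$$
Combining these two relations with (13) yields
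$$|\bar\sigma|_\Gamma^2\ge|\sigma^*|_\Gamma^2-C\omega-C\,\frac{c_2+\sqrt{\nu_0}}{\omega}.$$
Choose a rational $\omega$, and then $c_2$ and $\nu_0$, so that the total loss is at most $\gamma/(d(d+2))$.

The function $|\cdot|_\Gamma^2$ is convex. We can therefore move the coordinates of $\bar\sigma$ to $\pm1$, one at a time, without decreasing it. Since $uK\le(d+2)n$ for large $n$, the resulting cut is within $\gamma n$ edges of the maximum.

*7) Running time.* Building the instance and rounding take time $M^{O(1)}$, with an absolute exponent. For large $n$, we have $M\le2^{(d+2)n/K}$. By (10), an algorithm for (P1) with running time $O(M^{c\Lambda/\eta})$ would find the cut in time
$$O\big(2^{(d+2)(c/c_3+O(1/K))\,n}\big).$$
Also $K\ge c_3/c$, because $\eta\le c\Delta$ and $\Lambda\ge\Delta$. For small enough $c$, this time is $O(2^{c_0n})$, which contradicts (H). □
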